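# When can Sinkhorn–Knopp iterations be terminated? Four regimes for the bi-stochastic graph Laplacian on noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-stochastic normalization removes the effect of high-dimensional noise from a Gaussian affinity matrix. Cheng and Landa showed that an approximate normalization suffices, and proposed to compute it by early-terminated Sinkhorn–Knopp (SK) iterations. This paper determines how many iterations their algorithm needs, for $n$ samples on a general manifold and kernel bandwidth $\epsilon\to0$. The answer depends on the *noise floor*, the smallest noise level present around each point of the manifold. For a constant floor, which includes their outlier model, the number is bounded, and under a smoothness condition two iterations reach the tolerance required by their theory. For a small, smooth, non-constant floor it is $(1+o(1))\log_2\log(1/\epsilon)$. Other smooth floors create a conical singularity, and on dense samples the number is then $(1+o(1))\log_4(1/\epsilon)$, the worst case among all floors. Without a floor the algorithm can be exponentially slower: one clean sample among noisy ones forces order $1/(\epsilon\log n)$ iterations. We also show that the graph Laplacian cannot be uniformly accurate more than a bounded number of iterations before termination.

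## 1 Introduction

Graph Laplacians built from a Gaussian kernel approximate differential operators on a data manifold [6]. High-dimensional additive noise multiplies the off-diagonal part of the kernel matrix on both sides by a diagonal matrix, up to a small error [8]. The bi-stochastic normalization of the zero-diagonal matrix does not see such a factor, and is therefore robust to heteroskedastic noise [14, 15].

Cheng and Landa [4] proved that the resulting graph Laplacian converges to a weighted manifold Laplacian, also in the presence of outliers. Their theorem applies to any approximate scaling that meets a prescribed tolerance and an entry-wise lower bound. They compute one by stopping the accelerated symmetric SK iteration early, and report that a handful of iterations is enough. They give no bound on this number.

The robustness, however, is a property of the limit of the iteration. At any finite step the noise is still present, and the factors to be removed are of size $e^{\Theta(1/\epsilon)}$. We therefore ask:

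> How many iterations does noise robustness cost, and which feature of the noise sets the cost?

Outliers turn out to cost almost nothing, however large they are. The cost is set by the *least* noisy samples. The contributions of this work are:

- We identify a zero-bandwidth limit of the algorithm. It contracts by a factor $1/4$ at each step, converges doubly exponentially from small smooth data, and is held to the rate $4^{-k}$ by a conical minimum.
- We prove upper and lower bounds on the number of iterations at finite sample size, which match in four different regimes.
- We relate termination to the $\infty$-norm error of the graph Laplacian, in both directions.

Section 2 gives the set-up, and Section 3 studies the limiting iteration. Section 4 connects termination with the graph Laplacian, and Section 5 contains the iteration counts. Section 6 lists what remains open. Proofs are in Section 7.

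### 1.1 Main results

For a fixed tolerance, and for $\epsilon$ a negative power of $n$, the number of iterations is as follows.

| Noise magnitudes | Number of iterations | Theorem |
|---|---|---|
| Constant floor, such as the outlier model of [4] | $O(1)$ | 5.1 |
| Small, smooth, non-constant floor | $(1+o(1))\log_2\log(1/\epsilon)$ | 5.2 |
| Singular floor, with $n\epsilon^d\gg\log n$ | $(1+o(1))\log_4(1/\epsilon)$ | 5.3 |
| One clean sample among noisy ones | $\Theta\big(1/(\epsilon\log n)\big)$ | 5.4 |

The second row is the best case among non-constant floors. The third is the worst case among floors at that sampling density, and smooth floors attain it on every manifold. The fourth is the worst case among all bounded noise magnitudes.

### 1.2 Notations

We write $\odot,\oslash$ for entry-wise product and division, and $D_\eta$ for the diagonal matrix of $\eta$. Functions of vectors act entry-wise. We set $\operatorname{osc}\phi=\sup\phi-\inf\phi$ and $|\phi|_r=\|\nabla\phi\|_{C^{r-1}}$. Distances $|x-y|$ are Euclidean, and $\mathsf c(x,y)=\frac12|x-y|^2$.

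Positive constants $c,C$ may depend on the manifold, the density and the constants of the noise model. They do not depend on $n$, $\epsilon$, the ambient dimension, the tolerance or the iteration index.

### 1.3 Related works

**Bi-stochastic graph Laplacian.** Convergence was studied for integral operators in [16], for samples on a torus in [20], and on general manifolds in [4]. The last result is in 2-norm and requires a positive fraction of noise-free samples. Entry-wise control of the exact scaling under heteroskedastic noise was obtained in [14], with constants depending on $\epsilon$.

**Symmetric SK iterations.** Averaged iterations appear in [9, 13, 16], and their fast convergence in practice was noted in [9]. The version used in [4] is due to Wormell and Reich [20]. For positive semi-definite kernels they prove the rate $8^{-k}$ near the solution. Their global bound rests on the worst-case contraction ratio of the classical iteration, which for a Gaussian kernel is exponentially close to one in $1/\epsilon$. Our matrices have zero trace, so they are not positive semi-definite, and the starting vector is exponentially far from the solution. To our knowledge, no sharp count as $\epsilon\to0$ was available.

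**Classical SK iteration.** For the unaveraged iteration [18], the bounds in [3, 5, 7] grow at least like $1/\epsilon$. See [11, 19] for recent work on its global convergence and its behaviour at small regularization. The mechanism of our slow regime resembles price haggling in auction algorithms, an analogy discussed in [17].

**Averaging of convex functions.** In Euclidean space, our limiting map replaces a convex function by the mean of itself and its Legendre transform. Such averaging goes back to Asplund [1], who obtained a rate $4^{-k}$ for squared norms. Its link with Newton's method for square roots is studied in [2]. Our treatment of the smooth case uses the interpolation argument of Nash–Moser theory [10].

## 2 Preliminaries

### 2.1 Manifold data and noise

**(A1)** $\mathcal M$ is a fixed compact connected $C^\infty$ submanifold of $\mathbb R^D$, of dimension $d\ge1$ and without boundary. We regard $\mathbb R^D$ as a subspace of $\mathbb R^m$, where $m$ may grow.

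**(A2)** The clean samples $x_1,\dots,x_n$ are i.i.d. with a positive density $p\in C^6(\mathcal M)$.

The limiting operator is $\Delta_p=\Delta+\nabla\log p\cdot\nabla$. As in [4], we let $n\to\infty$ and $\epsilon\to0$ with $n\epsilon^{d/2+1}/\log n\to\infty$. Put $N=n\epsilon^{d/2}$. In this regime $\log N=\Theta(\log n)$.

We observe $\tilde x_i=x_i+\xi_i\in\mathbb R^m$. For $i\ne j$, define $r_{ij}$ by
$$|\tilde x_i-\tilde x_j|^2=|x_i-x_j|^2+|\xi_i|^2+|\xi_j|^2+r_{ij}.$$

**(A3)** On an event of probability at least $1-\delta_z$, we have $\max_{i\neq j}|r_{ij}|\le\varepsilon_z$, where $\varepsilon_z=o(\epsilon)$.

This is the near-orthogonality condition of [4], without their assumption on in-liers. We assume (A1)–(A3) throughout. Statements about samples hold for large $n$, with probability at least $1-\delta_z-O(n^{-8})$. We write
$$\delta_n=\sqrt{\log n/N}+\varepsilon_z/\epsilon .$$

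The next assumption is used only where stated.

**(A4) Noise floor.** There are a fixed Lipschitz function $s:\mathcal M\to[0,\infty)$, a constant $\pi_0>0$, and variables $t_i\ge0$ with $(x_i,t_i)$ i.i.d., such that
$$\big||\xi_i|^2-s(x_i)-t_i\big|\le\varepsilon_z\ \text{ on the event of (A3)},\qquad \mathbb P(t_i\le\epsilon\mid x_i)\ge\pi_0 .$$

We call $s$ the *floor*, and call $i$ a *floor sample* if $t_i\le\epsilon$. No upper bound on $t_i$ is assumed. The noise is *regular* if the two functions
$$m_\gamma(x)=\mathbb E\big[e^{-\gamma t_i/4\epsilon}\mid x_i=x\big],\qquad \gamma\in\{\tfrac12,1\},$$
are bounded in $C^4$ uniformly in $n$.

*Remark 1 (Examples).* The outlier model of [4] satisfies (A4) with $s=0$ and $t_i=|\xi_i|^2$. For a concrete model, let $\xi_i=b_i\sigma(x_i)g_i$, with $\sigma$ smooth and positive, $b_i\in\{0,1\}$, and independent $g_i\sim\mathcal N(0,I_m/m)$. Then (A3) holds for $m\gg\epsilon^{-2}\log n$, with $\varepsilon_z=C\sqrt{\log n/m}$. If $\mathbb P(b_i=0\mid x_i)$ is smooth and positive, the floor is $0$. If $b_i\equiv1$, the floor is $\sigma^2$. The noise is regular in both cases.

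### 2.2 The algorithm

Let $k_\epsilon(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon}$. Set $W^0_{ij}=k_\epsilon(\tilde x_i,\tilde x_j)/n$ for $i\ne j$, and $W^0_{ii}=0$. Algorithm 1 of [4], with its optional projection turned off, starts from $\eta^{(0)}=(W^0\mathbf 1)^{-1/2}$ and iterates
$$u=\mathbf 1\oslash(W^0\eta^{(k)}),\qquad v=\mathbf 1\oslash(W^0u),\qquad \eta^{(k+1)}=(u\odot v)^{1/2}.$$

A positive vector $\eta$ is a *$\tau$-approximate scaling factor* of a matrix $W$ if $\|D_\eta WD_\eta\mathbf 1-\mathbf 1\|_\infty\le\tau$. The *termination time* $k_{\rm SK}(\tau)$ is the least $k$ for which $\eta^{(k)}$ has this property for $W^0$. Tolerances are always at most $1/2$.

With $\hat W^{(k)}=D_{\eta^{(k)}}W^0D_{\eta^{(k)}}$ and its degree matrix $D^{(k)}$, the graph Laplacians at step $k$ are
$$L^{(k)}_{\rm un}=D^{(k)}-\hat W^{(k)},\qquad L^{(k)}_{\rm rw}=(D^{(k)})^{-1}L^{(k)}_{\rm un}.$$
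They act on a function $h$ on $\mathcal M$ through the vector $(h(x_i))_i$.

Write $W^0=D_\rho KD_\rho$, where
$$\rho_i=e^{-|\xi_i|^2/4\epsilon},\qquad K_{ij}=\tfrac1nk_\epsilon(x_i,x_j)e^{-r_{ij}/4\epsilon}\ \ (i\ne j),\qquad K_{ii}=0 .$$
Define $T_nf=-\log(Ke^f)$ and $S_n=\frac12(T_n+T_n\circ T_n)$. In terms of $f_k=\log(\rho\odot\eta^{(k)})$, the algorithm is
$$f_0=\tfrac12(\log\rho+T_n\log\rho),\qquad f_{k+1}=S_nf_k. \tag{1}$$
Thus the noise magnitudes enter only through the starting point. The row sums of $\hat W^{(k)}$ are $e^{f_k-T_nf_k}$.

### 2.3 Population scaling factor

**Lemma 2.1** ([4, Lemma 3.2 with its proof, Remark 2, and Proposition 4.1]). *There is $q_\epsilon=p^{-1/2}(1+\epsilon r)$, with a fixed $r\in C^4(\mathcal M)$, such that the following hold for $\bar W_{ij}=q_\epsilon(x_i)k_\epsilon(x_i,x_j)q_\epsilon(x_j)/n$, uniformly in $x$ and $i$.*

1. $q_\epsilon(x)\int k_\epsilon(x,y)q_\epsilon(y)p(y)\,dV(y)=1+O(\epsilon^2)$.
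2. $\sum_{j\ne i}\bar W_{ij}=1+O\big(\epsilon^2+\sqrt{\log n/N}\big)$.
3. *For each fixed $h\in C^4$,* $\ \epsilon^{-1}\sum_j\bar W_{ij}(h(x_j)-h(x_i))=\Delta_ph(x_i)+O\big(\epsilon+\sqrt{\log n/(N\epsilon)}\big)$.

## 3 The iteration at zero bandwidth

If $f=-\phi/2\epsilon$ and each sum is replaced by its largest term, $T_n$ becomes the following map on bounded functions on $\mathcal M$:
$$T\phi=-Q\phi,\qquad Q\phi(x)=\inf_{y\in\mathcal M}\{\phi(y)+\mathsf c(x,y)\}.$$
Put $A\psi=\frac12(\psi+T\psi)$ and $S=A\circ T$. The counterpart of (1) for a floor $s$ is
$$\phi_0=A(s/2),\qquad \phi_{k+1}=S\phi_k .$$
Since $\inf\psi\le Q\psi\le\psi$, we have $\inf A\psi=0$. In particular $\min\phi_k=0$. The $\phi_k$ are uniformly Lipschitz, and they vanish if $s$ is constant.

**Lemma 3.1 (Contraction by one quarter).** *For every bounded $\phi$, we have $0\le S\phi\le\frac14\operatorname{osc}\phi$.*

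For small smooth $\psi$, $A\psi$ is close to $\frac14|\nabla\psi|^2$, so each step roughly squares the error.

**Proposition 3.2 (Doubly exponential convergence).** *Let $s$ be Lipschitz and non-constant.*

1. *For all $k$, $\ \max\phi_k\ge\exp(-C2^k)$.*
2. *There is $\theta_0=\theta_0(\mathcal M)>0$ such that, if $s\in C^\infty$ and $|s|_3\le\theta_0$, then for every $r$,*
$$\log_2\log\big(1/\|\phi_k\|_{C^r}\big)=(1+o(1))\,k\qquad (k\to\infty).$$

**Definition 3.3.** A function $\phi$ has a *sharp minimum* at $x_*$ if $x_*$ is a global minimizer and $\phi(y)\ge\phi(x_*)+c|y-x_*|$ near $x_*$. A floor is *singular* if some $\phi_k$ has a sharp minimum.

A sharp minimum never disappears. We need a version of this fact that tolerates errors. Fix $x_*\in\mathcal M$, and say that $\phi$ has property $P(L,t)$ if
$$\phi(y)-\phi(x_*)\ge L|y-x_*|-\tfrac12|y-x_*|^2-t\qquad\text{for all }y\in\mathcal M.$$
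A sharp minimum at $x_*$ gives $P(L,0)$ for all small $L$. For small $L>0$, taking $|y-x_*|=L$ shows that $P(L,t)$ implies $\operatorname{osc}\phi\ge L^2/2-t$.

**Lemma 3.4 (Persistence of a cone).** *Let $\phi$ be bounded and have property $P(L,t)$, and put $\nu=\phi(x_*)-\inf\phi$. If $0<L\le c$ and $\nu\le c$, then $S\phi$ has property $P(L',t/2)$ with*
$$L'=\tfrac12\Big(L\big(1-C(L^2+\nu)\big)-t/L\Big).$$
*If $\nu=0$, then $x_*$ also minimizes $S\phi$.*

With Lemma 3.1, this gives $\max\phi_k=\Theta(4^{-k})$ for every singular floor.

**Proposition 3.5 (Singular floors).** *A floor with a sharp minimum is singular. On every $\mathcal M$ there is also a finite set $Z$ such that, for every smooth $s_0\ge0$ with zero set $Z$, the floor $\theta s_0$ is singular for all large $\theta$.*

In the second case the cone forms where the zones of influence of $d+1$ low-noise locations meet.

## 4 Termination and convergence of graph Laplacian

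This section makes no assumption on the noise magnitudes.

### 4.1 Lemmas about the finite-sample iteration

For $f\in\mathbb R^n$, let $\phi[f]$ be the function on $\mathcal M$ equal to $-2\epsilon f_i$ on the Voronoi cell of $x_i$. Define
$$w(f)=\sqrt{1+\operatorname{osc}f},\qquad \lambda(f)=\max_{|x_i-x_l|\le\sqrt\epsilon}|f_i-f_l|,\qquad \mu(f)=\max_i\frac{e^{f_i}}{N(Ke^f)_i}.$$
The seminorm $\lambda$ measures local roughness. The ratio $\mu$ compares the deleted diagonal term with the rest of its row.

**Lemma 4.1 (One step).** *For every $f\in\mathbb R^n$,*
$$e^{\lambda(T_nf)}\le C\mu(f)+e^{Cw(f)}, \tag{2}$$
$$\lambda(T_nf)\le\max\{\lambda(f)-\log N+C,\ Cw(f)\}, \tag{3}$$
$$\|\phi[S_nf]-S\phi[f]\|_\infty\le C\epsilon\big(\lambda(f)+w(f)\big), \tag{4}$$
$$\operatorname{osc}S_nf\le\tfrac14\operatorname{osc}f+C\big(\lambda(f)+w(f)\big). \tag{5}$$

These estimates contain two speeds. Large-scale errors are divided by four, while an isolated spike is only guaranteed to lose an additive $\log N$.

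**Lemma 4.2 (Stability in $\infty$-norm).** *The matrix $K$ has an exact scaling factor $e^{f^*}$ with $\|f^*\|_\infty\le C$, and the following hold.*

1. *If $e^f$ is a $\tau$-approximate scaling factor of $K$, then $\|f-f^*\|_\infty\le C\tau$. Moreover, $\|f_k-f^*\|_\infty\le C\tau$ for all $k\ge k_{\rm SK}(\tau)$.*
2. *For all $j\ge k$, $\ \operatorname{osc}f_j\le\operatorname{osc}f_k+C$.*
3. *If $\operatorname{osc}f_k\le B$, then $k_{\rm SK}(\tau)\le k+C_B\log(2/\tau)$.*

*These statements hold for any starting vector $f_0$.*

### 4.2 The graph Laplacian before and after termination

For a function $h$, let
$$\operatorname{Err}_k(h)=\max_i\big|-\epsilon^{-1}(L^{(k)}_{\rm rw}h)_i-\Delta_ph(x_i)\big|.$$

**Theorem 4.3.**

1. *Fix $h\in C^4(\mathcal M)$. For all $k\ge k_{\rm SK}(\tau)$,*
$$\operatorname{Err}_k(h)=O\Big(\epsilon+\sqrt{\frac{\log n}{n\epsilon^{d/2+1}}}+\frac{\varepsilon_z}{\epsilon^{3/2}}+\frac{\tau}{\sqrt\epsilon}\Big).$$
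*The same bound holds for $L^{(k)}_{\rm un}$.*
2. *Fix $B>0$. If $\operatorname{Err}_k(h)\le B$ for all monomials $h$ of degree at most two on $\mathbb R^D$, then $k_{\rm SK}(\tau)\le k+C_B\log(2/\tau)$.*

At the tolerance $\tau=O(\epsilon^2+\delta_n)$ prescribed in [4], part 1 gives the rate of [4, Theorem 5.8] in $\infty$-norm. It needs neither in-liers nor a lower bound on the scaling factor.

By part 2, every lower bound on $k_{\rm SK}(1/2)$ also bounds, up to an additive constant, the first step at which $L_{\rm rw}^{(k)}$ has bounded error. The lower bounds below therefore cannot be avoided by changing the stopping rule.

## 5 Number of iterations on noisy data

### 5.1 Constant floor

**Theorem 5.1.** *Assume (A4) with constant $s$. Then $k_{\rm SK}(\tau)\le C\log(2/\tau)$. If the noise is also regular, then $\eta^{(2)}$ is an $O(\epsilon^2+\delta_n)$-approximate scaling factor of $W^0$.*

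*Remark 2 (The projection step).* The proof gives $\|f_k\|_\infty\le C$ for $k\ge1$. Since $\rho\le1$ and $W^0\mathbf 1\le C$, we get $\eta^{(k)}\ge c$ for all $k\ge0$. So in the model of [4], a projection onto $\{\eta\ge C_{\rm SK}\}$ with a small constant $C_{\rm SK}$ never acts, as conjectured there.

### 5.2 Smooth floor

**Theorem 5.2.** *Assume (A4) with non-constant $s$. Then*
$$k_{\rm SK}(\tau)\ge\log_2\log(1/\epsilon)-C .$$
*If also the noise is regular, $s\in C^\infty$ and $|s|_3\le\theta_0$, then*
$$k_{\rm SK}(\tau)=(1+o(1))\log_2\log(1/\epsilon)\qquad\text{for }\ \epsilon^{3/2}+C\delta_n\log\log(1/\epsilon)\le\tau\le\tfrac12 .$$

At the smallest of these tolerances, Theorem 4.3 still gives the full rate of [4, Theorem 5.8].

### 5.3 Singular floor

**Theorem 5.3.** *Assume (A4) and $n\epsilon^d/\log n\to\infty$. For every floor,*
$$k_{\rm SK}(\tau)\le\log_4(1/\epsilon)+C\log(2/\tau).$$
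*If the floor is singular, then*
$$k_{\rm SK}(\tau)\ge\log_4(1/\epsilon)-\log_2\log(1/\epsilon)-C .$$

The sampling condition holds at the bandwidth $\epsilon\sim n^{-1/(d/2+3)}$ of [4] when $d\le5$.

### 5.4 No floor

For arbitrary noise magnitudes, define
$$\Sigma=\max_i|\xi_i|^2-\min_i|\xi_i|^2,\qquad \Gamma=\max_i\Big(\min_{j\ne i}\big\{|\xi_j|^2+|x_i-x_j|^2\big\}-|\xi_i|^2\Big).$$
The gap $\Gamma$ is large when some sample is much cleaner than all samples near it.

**Theorem 5.4.** *Under (A1)–(A3),*
$$\frac{\Gamma}{6\epsilon\log n}-1\ \le\ k_{\rm SK}(\tau)\ \le\ (1+o(1))\frac{\Sigma}{6\epsilon\log N}+C\log\Big(2+\frac\Sigma\epsilon\Big)+C\log\frac2\tau .$$

Consider the Gaussian noise of Remark 1 with $b_i\equiv1$ and constant $\sigma$. By Theorem 5.1, two iterations suffice. Now remove the noise from a single sample. Then $\Gamma$ and $\Sigma$ are both $\sigma^2+o(1)$, and at least $(1-o(1))\sigma^2/(6\epsilon\log n)-1$ iterations are needed. The clean sample attracts all of its neighbours, and the zero diagonal prevents it from absorbing its own excess weight.

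*Remark 3 (A remedy).* The standard device of decreasing the bandwidth gradually [17] removes the slow regime. Let $\Sigma=O(1)$, and start at a bandwidth $2^J\epsilon\in(\frac12,1]$. Iterate to tolerance $\frac12$, square $\eta$ entry-wise, halve the bandwidth, and repeat. Halving the bandwidth squares $\rho$, so this replaces a bounded $f$ by $2f$. The proof of Lemma 4.2 applies with the same constants at all bandwidths in $[\epsilon,1]$. Each level therefore takes $O(1)$ iterations, and the total is $O(\log(1/\epsilon)+\log(2/\tau))$.

## 6 Discussion

The four regimes do not classify all noise models. For a non-constant floor that is neither small and smooth nor singular, we only show that the count lies between those of Theorems 5.2 and 5.3. Locating the transition in a family $\theta s_0$ is a question about the deterministic map $S$, and we leave it open. We also do not determine the count for singular floors when $n\epsilon^d$ is small, where the tip of a cone may act like an isolated clean sample.

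The leading constants in Theorem 5.4 differ by the bounded factor $\log n/\log N$. All results concern the iteration and initialization of [4], under the near-orthogonality condition (A3). They are asymptotic, and we have not tested numerically at which bandwidths the regimes separate.

## 7 Proofs

Geodesic and Euclidean distances on $\mathcal M$ are comparable. The maps $T$ and $T_n$ reverse order, and they subtract $a$ when a constant $a$ is added to the argument. Hence $T$, $T_n$, $S$ and $S_n$ are non-expansive for both $\|\cdot\|_\infty$ and $\operatorname{osc}$. The maps $S$ and $S_n$ are unchanged by adding constants to the argument. Since $T0=0$, we also have $\operatorname{osc}T\phi\le\operatorname{osc}\phi$.

### 7.1 Proofs in Section 3

**Proof of Lemma 3.1.** Let $\psi=T\phi$. For $y,z\in\mathcal M$, the definition gives $-\phi(z)\le\psi(z)$ and $-\phi(z)\le\psi(y)+\mathsf c(y,z)$. Add these and use $\mathsf c(y,z)\le2\mathsf c(x,y)+2\mathsf c(x,z)$:
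$$2\big(-\phi(z)-\mathsf c(x,z)\big)\le\psi(y)+\psi(z)+2\mathsf c(x,y)\le2\big(\psi(y)+\mathsf c(x,y)\big)+\operatorname{osc}\psi .$$
Take the supremum over $z$ and the infimum over $y$. This gives $4A\psi(x)\le\operatorname{osc}\psi\le\operatorname{osc}\phi$. ∎

**Proof of Proposition 3.2.** Put $a_k=\max\phi_k$.

*Part 1.* If $A\psi\le a$, then $\psi(x)-\psi(y)\le2a+\mathsf c(x,y)$ for all $x,y$. Dividing a geodesic into $J$ equal steps gives $\operatorname{osc}\psi\le2aJ+C/J$. Optimizing in $J$,
$$\operatorname{osc}\psi\le C(\sqrt a+a).\tag{6}$$
Hence $a_0>0$. The function $Q\phi_0$ vanishes where $\phi_0$ does and is positive elsewhere, so (6) also gives $a_1>0$.

For $k\ge1$, $\phi_k$ is the mean of two suprema of functions of the form $\text{const}-\mathsf c(\cdot,z)$. It is therefore uniformly semiconvex along geodesics. At a maximizer $x$, this gives $\phi_k(y)\ge(a_k-C|y-x|^2)_+$, and so $Q\phi_k(x)\ge ca_k$. As $\min Q\phi_k=0$, we obtain $\operatorname{osc}T\phi_k\ge ca_k$. The $a_k$ are bounded, so (6) yields $a_{k+1}\ge ca_k^2$. This proves part 1.

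*Part 2.* We first show that there is $\delta_0>0$ with the following property. If $\phi$ is smooth and $|\phi|_2\le\delta_0$, then $\phi+\mathsf c(x,\cdot)$ has a unique minimizer $Y(x)$, and
$$\phi(y)+\mathsf c(x,y)-Q\phi(x)\ge c|y-Y(x)|^2,\qquad |T\phi|_r\le C_r|\phi|_r\quad(r\ge2).\tag{7}$$

Every minimizer lies within $C|\phi|_1$ of $x$. The Hessian of $\phi+\mathsf c(x,\cdot)$ is at least $\frac12$ on a ball of fixed radius about $x$, and $\mathsf c$ dominates outside that ball. This gives uniqueness and the first bound.

The equation $\nabla_y\mathsf c(x,y)+\nabla\phi(y)=0$ is solved by $x=\Phi(y):=E(y,\nabla\phi(y))$, where $E$ is a fixed smooth map with $E(y,0)=y$. Thus $Y=\Phi^{-1}$ and $\nabla T\phi(x)=-\nabla_x\mathsf c(x,Y(x))$. We use two standard tame estimates ([10, Part II.2], [12, Appendix A]):

- Composing a uniformly small function with a fixed smooth map that vanishes at zero multiplies its $C^j$ norm by at most $C_j$.
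- If $\|\Phi-\mathrm{id}\|_{C^1}$ is small, then $\|\Phi^{-1}-\mathrm{id}\|_{C^j}\le C_j\|\Phi-\mathrm{id}\|_{C^j}$.

The smallness thresholds do not depend on $j$. Since $\nabla_x\mathsf c(x,x)=0$, these estimates give the second bound in (7).

Next, $A\psi\le C|\psi|_1^2$ for every $\psi\in C^1$, and interpolation gives $|\psi|_j\le C_r(\operatorname{osc}\psi)^{1-j/r}|\psi|_r^{j/r}$. So, as long as $|\phi_k|_2\le\delta_0$ and $|T\phi_k|_2\le\delta_0$,
$$|\phi_{k+1}|_r\le\Lambda_r|\phi_k|_r,\qquad a_{k+1}\le C_r\,a_k^{2-2/r}|\phi_k|_r^{2/r},\tag{8}$$
with constants $\Lambda_r\ge1$.

Take $r=3$ and put $b_k=\Lambda_3^{2k}a_k$. By (7), $b_0$ and $|\phi_0|_3$ are at most $C\theta_0$. For small $\theta_0$, (8) gives
$$b_{k+1}\le C\theta_0^{2/3}b_k^{4/3}\le b_k^{4/3},\qquad |\phi_{k+1}|_2\le Cb_{k+1}^{1/3}\theta_0^{2/3}\le C\theta_0 .$$
By induction, the smallness conditions hold for all $k$, and $a_k\le\exp(-c(4/3)^k)$.

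Now fix any large $r$. By (8), $a_{k+1}\le C_r^{k+1}a_k^{2-2/r}\le a_k^{2-3/r}$ for all large $k$. Hence $\log_2\log(1/a_k)\ge(1-o(1))k$. The inequality $|\phi_k|_r\le C_ra_k^{1/2}|\phi_k|_{2r}^{1/2}$ transfers this to every $C^r$ norm. Part 1 gives the reverse bound. ∎

**Proof of Lemma 3.4.** Normalize $\phi(x_*)=0$, and write $r=|y-x_*|$. We use the identity
$$\mathsf c(x_*,z)-\mathsf c(y,z)=\langle y-x_*,z-x_*\rangle-r^2/2.\tag{9}$$

The infimum defining $Q\phi(x_*)$ can be restricted to $z$ with $\phi(z)+\mathsf c(x_*,z)\le0$. By $P(L,t)$, such $z$ satisfy $|z-x_*|\le t/L$. Hence
$$T\phi(y)-T\phi(x_*)\ge-rt/L-r^2/2.\tag{10}$$

Next consider $T^2\phi(y)=\sup_z\{Q\phi(z)-\mathsf c(y,z)\}$, which satisfies $\inf\phi\le T^2\phi\le\phi$. If $|z-x_*|\le L$, then $P(L,t)$ and (9) give $Q\phi(z)\ge\mathsf c(x_*,z)-t$. For all such $z$,
$$T^2\phi(y)\ge\langle y-x_*,z-x_*\rangle-r^2/2-t .$$

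Suppose $r\le2L+\sqrt{2\nu}$. Take $z$ at arclength $L$ on the geodesic ray from $x_*$ through $y$. The acceleration of a geodesic is normal to $\mathcal M$, so the inner product is at least $Lr(1-C(L^2+\nu))$. If instead $r>2L+\sqrt{2\nu}$, then $T^2\phi(y)\ge-\nu\ge Lr-r^2/2$. Since $T^2\phi(x_*)\le0$, both cases give
$$T^2\phi(y)-T^2\phi(x_*)\ge L\big(1-C(L^2+\nu)\big)r-r^2/2-t .$$
Averaging with (10) proves $P(L',t/2)$. If $\nu=0$, then $T\phi(x_*)=T^2\phi(x_*)=0$, so $S\phi(x_*)=0=\inf S\phi$. ∎

**Proof of Proposition 3.5.** Suppose $\psi$ has a sharp minimum at $x_*$. Then $A\psi(x_*)=0$ and $2A\psi(y)\ge\psi(y)-\psi(x_*)-\mathsf c(y,x_*)$. So $A\psi$ has a sharp minimum too, which proves the first claim.

For the second, fix $x_*$ and a small $r>0$. Choose $z_0,\dots,z_d\in\mathcal M$ at distance $r$ from $x_*$, such that the tangential parts of $z_l-x_*$ span a simplex with $0$ in its interior. Then $x_*$ is a strict local maximum of the distance to these points. Add a fine finite net of $\{y:|y-x_*|\ge r'\}$, with $r'$ slightly larger than $r$. For the resulting set $Z$, the function $\operatorname{dist}(\cdot,Z)$ has its unique global maximum at $x_*$, and the nearest points to $x_*$ are exactly $z_0,\dots,z_d$.

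Let $s=\theta s_0$. Then $\phi_0\ge0$ vanishes on $Z$, and $\phi_0\ge\theta s_0/4-C$. As $\theta\to\infty$, the minimizers defining $Q\phi_0$ therefore approach $Z$, and $Q\phi_0\to\frac12\operatorname{dist}(\cdot,Z)^2$ uniformly.

Let $x_\theta$ maximize $Q\phi_0$, and let $Y_\theta$ be the set of minimizers defining $Q\phi_0(x_\theta)$. Then $x_\theta\to x_*$, and $Y_\theta$ lies in shrinking neighbourhoods of $z_0,\dots,z_d$. The derivative of $Q\phi_0$ at $x_\theta$ in a tangent direction $v$ is $\min_{y\in Y_\theta}\langle x_\theta-y,v\rangle$. If $Y_\theta$ missed one of the $d+1$ neighbourhoods, this would be positive for some $v$, contradicting maximality. So $Y_\theta$ meets all of them, and for $x$ near $x_\theta$,
$$Q\phi_0(x)-Q\phi_0(x_\theta)\le\min_{y\in Y_\theta}\langle x_\theta-y,x-x_\theta\rangle+\mathsf c(x,x_\theta)\le-c|x-x_\theta|.$$
Thus $T\phi_0$ has a sharp minimum, and so does $\phi_1=AT\phi_0$. ∎

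### 7.2 Proofs in Section 4

Chernoff's inequality and a covering argument give, with the stated probability,
$$cnr^d\le\#\{j:|x_j-x|\le r\}\le Cnr^d\qquad\text{for all }x\in\mathcal M,\quad C(\log n/n)^{1/d}\le r\le1.\tag{11}$$
The upper bound extends to $r>1$. Under (A4), the lower bound also holds for the floor samples alone. We work on this event and that of (A3).

Summing over annuli gives
$$N^{-1}\sum_je^{-|x-x_j|^2/8\epsilon}\le C,\qquad c\le(K\mathbf 1)_i\le C.\tag{12}$$
In particular $\|T_n0\|_\infty\le C$. Hence $\operatorname{osc}T_nf\le\operatorname{osc}f+C$ and $\|S_nf\|_\infty\le\operatorname{osc}f+C$. We write
$$P_f(i,j)=K_{ij}e^{f_j}/(Ke^f)_i .$$
This matrix is row-stochastic, and $L^{(k)}_{\rm rw}=I-P_{f_k}$.

**Proof of Lemma 4.1.** Write $w=w(f)$, and let $|x_i-x_l|\le\sqrt\epsilon$. We split the sum $(Ke^f)_l$ into three parts.

- The term $j=i$ is at most $Ce^{f_i}/N$.
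- For $j\ne i$ with $|x_j-x_l|\le3w\sqrt\epsilon$, we have $K_{lj}\le e^{Cw}K_{ij}$.
- By (12), the remaining terms sum to at most $Ce^{-9w^2/8}e^{\max f}\le Ce^{\min f}\le C(Ke^f)_i$.

Dividing by $(Ke^f)_i$ proves (2). By (11), $(Ke^f)_i\ge ce^{f_i-\lambda(f)}$. So $\mu(f)\le Ce^{\lambda(f)}/N$, and (3) follows.

For (4), put $\phi=\phi[f]$ and $M_i=\min_j\{\phi(x_j)+\mathsf c(x_i,x_j)\}$, where $j=i$ is allowed. This minimum, and the infimum defining $Q\phi$, can both be restricted to distances at most $2w\sqrt\epsilon$. Voronoi cells have radius at most $\sqrt\epsilon$. Hence $Q\phi=M_i+O(\epsilon w)$ on the cell of $x_i$.

There are at most $CNw^d$ samples within $3w\sqrt\epsilon$ of $x_i$. All other samples satisfy $\phi(x_j)+\mathsf c(x_i,x_j)\ge M_i+\frac12\mathsf c(x_i,x_j)$. By (12),
$$(Ke^f)_i\le Cw^de^{-M_i/2\epsilon}.$$
Conversely, at least $cN$ samples $j\ne i$ lie within $\sqrt\epsilon$ of the minimizer, so
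$$(Ke^f)_i\ge e^{-M_i/2\epsilon-\lambda(f)-Cw}.$$
Together these give $\|\phi[T_nf]-T\phi[f]\|_\infty\le C\epsilon(\lambda(f)+w)$. Apply this also to $T_nf$, using (3) and $w(T_nf)\le Cw$. Since $T$ is non-expansive, (4) follows. Lemma 3.1 then gives (5). ∎

**Proof of Lemma 4.2.** *Approximate scaling factors are bounded.* Let $e^f$ be $\tau$-approximate, with $0\le\tau\le\frac12$. Then $\|T_nf-f\|_\infty\le2\tau$ and $\|S_nf-f\|_\infty\le3\tau$. Since $N\to\infty$, (3) forces $\lambda(f)\le Cw(f)$. Then (5) gives $\operatorname{osc}f\le\frac14\operatorname{osc}f+Cw(f)$. Hence $\operatorname{osc}f\le C$, and $\|f\|_\infty\le\|S_nf\|_\infty+3\tau\le C$.

A symmetric matrix of size $n\ge3$ with zero diagonal and positive off-diagonal entries has an exact symmetric scaling [15, 18]. Its logarithm $f^*$ is fixed by $T_n$ and $S_n$, and it is bounded by the preceding paragraph. Part 2 follows, because $\operatorname{osc}(f_k-f^*)$ does not increase with $k$.

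*Contraction on bounded sets.* The Jacobian of $S_n$ at $f$ is $\frac12(P_{T_nf}P_f-P_f)$. Let $\|f\|_\infty\le B$. By (11), both stochastic matrices $P_f$ and $P_{T_nf}P_f$ have $(i,j)$ entry at least $c_B/N$ whenever $j\ne i$ and $|x_j-x_i|\le\sqrt\epsilon$. Their $i$-th rows thus share a mass that is bounded below. So every row of the Jacobian has $\ell^1$ norm at most $1-c'_B$, and $S_n$ contracts $\|\cdot\|_\infty$ by this factor on the convex set $\{\|f\|_\infty\le B\}$.

For a $\tau$-approximate $e^f$, we get $\|f-f^*\|_\infty\le3\tau+(1-c)\|f-f^*\|_\infty$. Balls about $f^*$ are invariant under $S_n$, so part 1 follows.

If $\operatorname{osc}f_k\le B$, then $\|f_{k+1}\|_\infty\le B+C$, and $\|f_j-f^*\|_\infty$ decays geometrically from then on. The logarithms of the row sums of $\hat W^{(j)}$ are bounded in absolute value by $2\|f_j-f^*\|_\infty$. This proves part 3. ∎

**Proof of Theorem 4.3.** *Part 1.* By Lemma 2.1(2) and (A3), $(q_\epsilon(x_i))_i$ is an $O(\epsilon^2+\delta_n)$-approximate scaling factor of $K$. Lemma 4.2(1) gives
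$$f^*_i=\log q_\epsilon(x_i)+O(\epsilon^2+\delta_n).\tag{13}$$
For $k\ge k_{\rm SK}(\tau)$ and $i\ne j$, it follows that $\hat W^{(k)}_{ij}=\bar W_{ij}(1+O(\tau+\epsilon^2+\delta_n))$. By (12), $\sum_j\bar W_{ij}|h(x_j)-h(x_i)|\le C\sqrt\epsilon$. Lemma 2.1(3) now gives the bound for $L^{(k)}_{\rm un}$. The degrees are $e^{O(\tau)}$, so it also holds for $L^{(k)}_{\rm rw}$.

*Part 2.* The function $|\cdot-x_i|^2$ is a combination of the monomials with bounded coefficients. Hence
$$\sum_jP_{f_k}(i,j)|x_j-x_i|^2\le C(1+B)\epsilon\qquad\text{for all }i.$$
By Markov's inequality, there is $R=C_B\sqrt\epsilon\ge\sqrt\epsilon$ such that at least half of each sum $(Ke^{f_k})_i$ comes from samples within $R$ of $x_i$.

Suppose $2R\le|x_l-x_i|\le10R$. Those samples $j$ then differ from $l$ and satisfy $K_{lj}\ge c_BK_{ij}$. With $g=T_nf_k$, and by symmetry in $i$ and $l$, we get $|g_i-g_l|\le C_B$.

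For any two samples within $3R$ of each other, there is a third whose distance to both lies in $[2R,10R]$. Chaining along geodesics gives $|g_i-g_j|\le C_B(1+|x_i-x_j|/\sqrt\epsilon)$ for all $i,j$. By (11) and (12),
$$2(f_{k+1})_i=-\log\sum_jK_{ij}e^{g_j-g_i}$$
is bounded in absolute value by $C_B$. Apply Lemma 4.2(3). ∎

### 7.3 Proofs in Section 5

By Lemma 4.2(1), $k_{\rm SK}(\tau)>k$ whenever $\|f_k\|_\infty$ exceeds a fixed constant. All lower bounds use this observation.

#### 7.3.1 Two approximation lemmas

**Lemma 7.1.** *Under (A4), $\|\phi[f_k]-\phi_k\|_\infty\le Ck\sqrt\epsilon$ for all $k\ge1$.*

*Proof.* Say that $f$ *follows* a Lipschitz function $\phi$ within $a$ if $-2\epsilon f_j\ge\phi(x_j)-a$ for all $j$, and $-2\epsilon f_j\le\phi(x_j)+a$ for all floor samples $j$. In that case, for all $i$,
$$|-2\epsilon(T_nf)_i-T\phi(x_i)|\le a+C\sqrt\epsilon .$$
Indeed, $(Ke^f)_i\le C\epsilon^{-d/2}e^{(a-Q\phi(x_i))/2\epsilon}$. For the reverse bound, use the at least $cN$ floor samples $j\ne i$ within $\sqrt\epsilon$ of a minimizer defining $Q\phi(x_i)$.

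The vector $\log\rho$ follows $s/2$ within $\epsilon$. So $f_0$ follows $\phi_0$ within $C\sqrt\epsilon$. All the functions $\phi_k$ and $T\phi_k$ are uniformly Lipschitz, and each further application of $T_n$ adds at most $C\sqrt\epsilon$ to the error. ∎

For smooth floors we need a finer comparison. Define the population maps
$$T_\epsilon F(x)=-\log\int k_\epsilon(x,y)e^{F(y)}p(y)\,dV(y),\qquad S_\epsilon=\tfrac12(T_\epsilon+T_\epsilon\circ T_\epsilon).$$
They are also non-expansive in $\|\cdot\|_\infty$.

**Lemma 7.2.** *Let $\phi$ be smooth, with $|\phi|_2\le\delta_0$ and $|\phi|_7\le B$. Let $\|\ell\|_{C^4}\le\epsilon^{-1/2}$, and put $F=-\phi/2\epsilon+\ell$. For small $\epsilon$,*
$$T_\epsilon F=-T\phi/2\epsilon+\ell',\qquad \|\ell'\|_{C^4}\le C_B(1+\|\ell\|_{C^4}),\tag{14}$$
$$k_\epsilon(x,y)e^{F(y)+T_\epsilon F(x)}\le C_B\epsilon^{-d/2},\tag{15}$$
$$\|T_\epsilon\ell+\ell+\log p\|_{C^2}\le C\epsilon(1+\|\ell\|_{C^4})^4.\tag{16}$$

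*Proof.* Work in one of finitely many small charts, with a smooth cutoff equal to one on a fixed neighbourhood of $x$ that contains $Y(x)$ well in its interior. We may decrease $\delta_0$ for this purpose. By (7) and Taylor's formula,
$$\phi(y)+\mathsf c(x,y)-Q\phi(x)=(y-Y)^TH(x,y)(y-Y),\qquad Y=Y(x).$$
Here $H\succeq cI$, and $H$ and $Y$ are bounded in $C^4$.

Substitute $y=Y+\beta z$ with $\beta=\sqrt\epsilon$. Then $e^{-\ell'(x)-\ell(Y)}$ equals
$$I(x,\beta)=\int\exp\Big(-\tfrac12z^TH(x,Y+\beta z)z+\ell(Y+\beta z)-\ell(Y)\Big)\,\chi(Y+\beta z)\,dz,$$
up to a term that is $O(e^{-c/\epsilon})$ in $C^4$. The factor $\chi$ is the product of the cutoff, $p$, the volume density and $(4\pi)^{-d/2}$.

The $x$-derivatives of $\ell(Y+\beta z)-\ell(Y)$ of order at most three are $O(\beta|z|\,\|\ell\|_{C^4})=O(|z|)$. Those of order four are $O(\|\ell\|_{C^4})$, and they enter the fourth derivatives of the integrand linearly. Therefore
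$$I\ge c_B,\qquad \|I\|_{C^3}\le C_B,\qquad \|I\|_{C^4}\le C_B(1+\|\ell\|_{C^4}).$$
Taking logarithms gives (14). By (7), the left side of (15) is at most $C_B\epsilon^{-d/2}e^{-c\zeta^2+C\zeta}$, where $\zeta=|y-Y|/\sqrt\epsilon$. This gives (15).

For (16), take $\phi=0$, so that $Y(x)=x$. Then $I(x,0)=p(x)$, and $I$ is even in $\beta$ by the substitution $z\mapsto-z$. For $|\beta|\le\sqrt\epsilon$, its derivatives in $(x,\beta)$ of order at most four are bounded by $C(1+\|\ell\|_{C^4})^4$. Taylor's formula in $\beta$ proves (16). ∎

#### 7.3.2 Proofs of Theorems 5.1 and 5.2

*Constant floor.* By (11) and (12), $(K\rho)_i=\Theta(e^{-s/4\epsilon})$. So $f_0\le C$ everywhere, and $f_0\ge-C$ on the floor samples. Hence $T_nf_0$ and $f_1$ are bounded, and so are all later $f_k$. Lemma 4.2(3) gives the first claim of Theorem 5.1.

*Lower bound for a non-constant floor.* By Proposition 3.2(1), there is $k\ge\log_2\log(1/\epsilon)-C$ with $\operatorname{osc}\phi_k\ge\epsilon^{1/4}$ and $k=O(\log\log(1/\epsilon))$. Lemma 7.1 gives $\operatorname{osc}f_k\ge c\epsilon^{-3/4}$. Hence $k_{\rm SK}(\tau)>k$.

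*Upper bounds for regular noise.* Let $k_*$ be the first index with $\|\phi_{k_*}\|_{C^4}\le\epsilon$. For a constant floor, $k_*=0$. For a small smooth floor, Proposition 3.2(2) gives $k_*\le(1+o(1))\log_2\log(1/\epsilon)$. Its proof shows that $s/2$, $\phi_k$ and $T\phi_k$ all satisfy the hypotheses on $\phi$ in Lemma 7.2, with a single $B$.

**Step 1: the population orbit.** Define the deterministic functions
$$F_{-1}=-\frac s{4\epsilon}+\log m_1,\qquad F_0=\frac12\Big(-\frac s{4\epsilon}+T_\epsilon F_{-1}\Big)+\log m_{1/2},\qquad F_{k+1}=S_\epsilon F_k\quad(k\ge0).$$
Since $m_\gamma\ge\pi_0e^{-1/4}$, the functions $\log m_\gamma$ are bounded in $C^4$. By (14) and induction,
$$F_k=-\phi_k/2\epsilon+\ell_k,\qquad \|\ell_k\|_{C^4}\le C^{k+1}\qquad(0\le k\le k_*+2).$$
The induction is valid because $B_*:=C^{k_*+3}$ is at most a power of $\log(1/\epsilon)$. For a constant floor, $B_*=O(1)$.

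**Step 2: two more iterations.** Both $F_{k_*}$ and $T_\epsilon F_{k_*}$ have $C^4$ norm $O(B_*)$. Applying (16) to $\ell=T_\epsilon F_{k_*}$ gives
$$F_{k_*+1}=\log q_\epsilon+G,\qquad \|G\|_{C^2}\le C\epsilon B_*^4 .$$

Consider the probability density proportional to $k_\epsilon(x,y)q_\epsilon(y)p(y)$. Under it, $y-x$ has mean $O(\epsilon)$ and second moment $O(\epsilon)$. So the mean of $e^{\pm(G(y)-G(x))}$ is $1+O(\epsilon\|G\|_{C^2})$. With Lemma 2.1(1), this gives
$$T_\epsilon(\log q_\epsilon\pm G)=\log q_\epsilon\mp G+O(\epsilon^2B_*^4).$$
The function $G$ therefore cancels in the next average:
$$\|F_{k_*+2}-\log q_\epsilon\|_\infty\le C\epsilon^2B_*^4 .$$

**Step 3: sampling.** Let $F$ be one of the functions to which $T_\epsilon$ was applied in Step 1. Let $\omega_j=\omega(x_j,t_j)\in(0,C]$ have conditional mean one given $x_j$. Given $x_i$, the variables
$$k_\epsilon(x_i,x_j)\,e^{F(x_j)+T_\epsilon F(x_i)}\,\omega_j,\qquad j\ne i,$$
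are i.i.d. with mean one. By (15) they are bounded by $C\epsilon^{-d/2}$. Bernstein's inequality, a union bound over $i$ and these $F$, and (A3) give
$$\Big(T_n\big(F(x_j)+\log\omega_j\big)_j\Big)_i=T_\epsilon F(x_i)+O(\delta_n).$$

Use this with $\omega_j=e^{-t_j/4\epsilon}/m_1(x_j)$ for $F_{-1}$, with $\omega_j=e^{-t_j/8\epsilon}/m_{1/2}(x_j)$ for $F_0$, and with $\omega_j=1$ afterwards. The first two vectors equal $\log\rho$ and $f_0$ up to $O(\delta_n)$. Since $T_n$ is non-expansive, the errors only add. Thus
$$(f_{k_*+2})_i=\log q_\epsilon(x_i)+O\big(\epsilon^2B_*^4+(k_*+1)\delta_n\big).$$
By (13), the same bound holds for $f_{k_*+2}-f^*$, and hence for the logarithms of the row sums of $\hat W^{(k_*+2)}$. This proves the remaining claims of both theorems. ∎

#### 7.3.3 Proof of Theorem 5.3

The sampling condition makes (11) available at radius $r=\epsilon$.

**Step 1: the deleted diagonal is harmless.** We use two facts.

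(a) If $\mu(f)\le1$, then $|(T_nf)_i-(T_nf)_l|\le C$ whenever $|x_i-x_l|\le\epsilon$. Indeed, $K_{lj}\le CK_{ij}$ for all $j\ne i$, so $(Ke^f)_l\le C(1+\mu(f))(Ke^f)_i$.

(b) Fix $C'$. Suppose that $g_l\ge g_i-C'$ for every $i$ and every floor sample $l$ within $\epsilon$ of $x_i$. Then $\mu(g)\le Ce^{C'}/(n\epsilon^d)\le1$ for large $n$.

Since $s$ is Lipschitz, (b) applies to $\log\rho$. By (a), it then applies to $f_0$. If $\mu(f_k)\le1$, then (a) and (b) give $\mu(T_nf_k)\le1$, and then $\mu(f_{k+1})\le1$. The constants do not accumulate, so these bounds hold for all $k$. By (2), $\lambda(f_k)\le Cw(f_{k-1})$ for $k\ge1$.

**Step 2: upper bound.** Put $w_k=w(f_k)$. Lemma 7.1 gives $w_1,w_2\le C\epsilon^{-1/2}$. By (5) and Step 1,
$$w_{k+1}^2\le w_k^2/4+C(w_{k-1}+w_k).$$
Let $y_k=C_1(2^{-k}\epsilon^{-1/2}+1)$ with $C_1$ large. If $w_{k-1}\le y_{k-1}$ and $w_k\le y_k$, then, since $y_{k-1}\le2y_k$,
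$$w_{k+1}\le y_k/2+3C\le y_{k+1}.$$
So $w_k\le y_k$ for all $k\ge1$. At $k=\lceil\log_4(1/\epsilon)\rceil$ the oscillation of $f_k$ is bounded, and Lemma 4.2(3) applies.

**Step 3: lower bound.** Put $\hat\phi_k=\phi[f_k]$. By (4) and Steps 1–2,
$$\|\hat\phi_{k+1}-S\hat\phi_k\|_\infty\le C\sqrt\epsilon\,2^{-k}\qquad(k\ge2,\ 2^{-k}\ge\sqrt\epsilon).\tag{17}$$

By Lemma 3.4, there are a fixed $k_1\ge2$ and a point $x_*$ at which every $\phi_k$ with $k\ge k_1$ has a sharp minimum. Lemma 7.1 has two consequences. First,
$$\nu_k:=\hat\phi_k(x_*)-\inf\hat\phi_k\le Ck\sqrt\epsilon\qquad(k\ge k_1).$$
Second, $\hat\phi_{k_1}$ has property $P(L_{k_1},C\sqrt\epsilon)$ for any sufficiently small constant $L_{k_1}$.

As long as $L_k>0$, Lemma 3.4 and (17) show that $\hat\phi_{k+1}$ has property $P(L_{k+1},\alpha_{k+1})$, where $\alpha_{k_1}=C\sqrt\epsilon$ and
$$\alpha_{k+1}=\alpha_k/2+C\sqrt\epsilon\,2^{-k},\qquad 2L_{k+1}=L_k\big(1-C(L_k^2+\nu_k)\big)-\alpha_k/L_k .$$
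Thus $\alpha_k\le Ck\sqrt\epsilon\,2^{-k}$. The non-increasing sequence $\Lambda_k=2^kL_k$ satisfies
$$\Lambda_{k+1}=\Lambda_k-C\Lambda_k(L_k^2+\nu_k)-4^k\alpha_k/\Lambda_k .$$

Write $\Lambda=\Lambda_{k_1}$. Choose $L_{k_1}$ so small that $C\sum_kL_k^2\le\frac18$. Let $\bar k$ be the largest integer with $2^{\bar k}\le c_1\epsilon^{-1/2}/\log(1/\epsilon)$. If $c_1$ is small enough, then
$$\sum_{k\le\bar k}4^k\alpha_k\le Cc_1\le\Lambda^2/16,\qquad \sum_{k\le\bar k}\nu_k=o(1).$$
While $\Lambda_k\ge\Lambda/2$, the total decrease is at most $\Lambda/8+\Lambda/8+o(1)$. By induction, $\Lambda_k\ge\Lambda/2$ up to $k=\bar k$. Therefore
$$\operatorname{osc}\hat\phi_{\bar k}\ge L_{\bar k}^2/2-\alpha_{\bar k}\ge4^{-\bar k}\Lambda^2/16 .$$
This gives $\operatorname{osc}f_{\bar k}\ge c\log^2(1/\epsilon)$, so $k_{\rm SK}(\tau)>\bar k$. ∎

#### 7.3.4 Proof of Theorem 5.4

**Lower bound.** Each iterate has the form $f_k=\frac12(g+T_ng)$ for some vector $g$. Hence
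$$\hat W^{(k)}_{ij}=\sqrt{P_g(i,j)P_g(j,i)}\le\sqrt{P_g(i,j)},$$
and the row sums of $\hat W^{(k)}$ are at most $\sqrt n$. This says that $T_nf_k\ge f_k-\frac12\log n$. The column sums of $P_{f_k}$ equal $e^{f_k-T_nT_nf_k}$ and are at most $n$. So $T_nT_nf_k\ge f_k-\log n$. Averaging gives, entry-wise,
$$f_{k+1}\ge f_k-\tfrac34\log n .$$

Let $i$ attain the maximum in $\Gamma$. Then $(K\rho)_i\le n\rho_ie^{-\Gamma/4\epsilon}$, so $(f_0)_i\ge\Gamma/8\epsilon-\frac12\log n$. At $k=k_{\rm SK}(\tau)$ we have $(f_k)_i\le C$. Therefore
$$\Gamma/8\epsilon-\big(\tfrac12+\tfrac34k\big)\log n\le C,$$
which gives the lower bound for large $n$.

**Upper bound.** Let $C\ge1$ be a constant valid in Lemmas 4.1 and 4.2, and put $L=\log N-C$. Applying (3) twice gives, for some $C'\ge C$,
$$\lambda(S_nf)\le\tfrac12\max\{\lambda(f)-L,\ C'w(f)\}+\tfrac12\max\{\lambda(f)-2L,\ C'w(f)\}.\tag{18}$$

Say that $f$ has *level* $\Lambda$ if $\lambda(f)\le\Lambda$ and $\operatorname{osc}f\le8C\Lambda$. Suppose $f_k$ has level $\Lambda$, where $\Lambda$ exceeds a large constant. By Lemma 4.2(2), all $j\ge k$ satisfy $\operatorname{osc}f_j\le8C\Lambda+C$, and hence $C'w(f_j)\le\Lambda/2$.

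By (18), $\lambda(f_j)$ falls by at least $\frac32L$ per step while it exceeds $\Lambda/2+2L$. Two further steps bring it to at most $\Lambda/2$, where it stays. One more step gives, by (5),
$$\operatorname{osc}f_j\le\tfrac14(8C\Lambda+C)+C\Lambda\le4C\Lambda .$$
So level $\Lambda/2$ is reached within $\Lambda/(3L)+4$ steps.

The vector $f_0$ has level $\Lambda_0=\Sigma/4\epsilon+O(1)$. Summing over the successive halvings, the oscillation becomes bounded after at most
$$\frac{2\Lambda_0}{3L}+O\big(\log(2+\Lambda_0)\big)=(1+o(1))\frac{\Sigma}{6\epsilon\log N}+O\Big(\log\Big(2+\frac\Sigma\epsilon\Big)\Big)$$
iterations. Lemma 4.2(3) completes the proof. ∎
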